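# How the Rank of the Mean Matrix Sets the Minimax Budget of Robust Ranking and Selection, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust ranking and selection seeks, among $k$ designs, the one with the smallest worst-case mean over $m$ input scenarios. Optimal computing budget allocation (OCBA) concentrates on $k+m-1$ critical design–scenario pairs, but its implementations simulate all $km$ pairs to find them. We determine the total budget, search included, in terms of the rank of the mean matrix. Suppose that outputs are independent and normal with variances at most a known $\sigma^2$, that the rank is at most $r$ with $r\ge2$, and that the best design leads by at least $\Delta$, where $\Delta\le\sigma$. Up to factors polylogarithmic in $km$, the smallest budget that guarantees correct selection with probability $0.9$ on all such problems is

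$$\frac{\sigma^2}{\Delta^2}\,\min\Big\{km,\ \ r(k+m)+r^{3/2}\sqrt{km}\Big\}.$$

We also prove the corresponding result for unequal gaps. The upper bound is attained by one fixed-budget procedure that knows neither the rank nor the gaps and needs no incoherence, conditioning or boundedness assumption. The lower bound holds for all adaptive procedures.

*Key words:* Simulation optimization; robust ranking and selection; OCBA; low-rank matrices; minimax budget.

## 1 Introduction

Ranking and selection (R&S) procedures decide how simulation replications are spent when one of $k$ system designs must be chosen. When the input distribution is uncertain, Fan et al. (2020) judge each design by its worst mean over $m$ plausible distributions, called scenarios. This protects the decision but multiplies the number of systems to be simulated by $m$.

Gao et al. (2017) brought OCBA to this problem. Their allocation uses only the $m$ scenarios of the best design and the worst-case scenario of each other design. They note that this reduction from $km$ to $k+m-1$ depends on an initial stage that estimates which pairs are critical. That stage simulates all $km$ pairs. The same is true of the procedures of Wan et al. (2024) and of Li et al. (2025), who prove that only $k+m-1$ pairs need to be simulated infinitely often. Bandit methods for max–min trees treat the $km$ means as unrelated (Garivier et al., 2016; Li et al., 2026). Maiti et al. (2024) obtain a nearly additive total cost when the matrix of means has a saddle point.

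This leaves the question of what the whole task costs, and when that cost is additive. Unlike the branches of a general game tree, the designs in robust R&S face the same scenarios, so one design can reveal where another will fail. The rank of the mean matrix measures this dependence without requiring a known model of it.

Low rank has been used in related sampling problems. The entrywise estimates of Stojanovic et al. (2024) depend on the condition number and the spikiness of the matrix. The bandit bounds of Jedra et al. (2024) depend on the condition number and incoherence. The low-rank bound of Lee et al. (2023) is exponential in the rank. A recent study of robust allocations from partly observed matrices (arXiv:2612.25824) gives minimax results for a class whose nonzero singular values are bounded below. Kelner et al. (2023) complete most of an arbitrary low-rank matrix, but their noise guarantees are in the Frobenius norm, which does not control the maximum of a row.

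We give upper and lower bounds that match up to logarithms for all $k,m,r\ge2$ and all profiles of gap bounds not exceeding $\sigma$. To our knowledge this is the first such characterization for robust R&S. With a common gap $\Delta$, in units of $\sigma^2/\Delta^2$ and ignoring logarithms, it has three consequences.

- For bounded rank the total budget is $k+m$, although identifying the worst-case scenarios costs $km$ even at rank two.
- The budget is not the number of free parameters. For $k=m$ and $r\le k^{2/3}$ it is $r^{3/2}k$ rather than $rk$.
- The budget is already $km$ when $r$ reaches $(km)^{1/3}$.

Several ingredients are borrowed. Our predictor is a regularized skeleton approximation (Goreinov et al., 1997), with extra replications on the core as in Stojanovic et al. (2024). Lemma 1 is a two-sided form of the exchangeability argument for leverage scores (Cohen et al., 2015). The outer loop follows sequential halving (Karnin et al., 2013). The lower bound uses nearly orthogonal vectors as in Du et al. (2020), and the block-sorting device of Candès et al. (2006).

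Section 2 states the problem. Section 3 develops the procedure and proves the upper bound. Section 4 proves the lower bound and compares with existing approaches, and Section 5 concludes.

## 2 Problem Statement

### 2.1 Preliminaries

Let $k,m\ge2$. A *pair* $(i,j)$ is design $i$ under scenario $j$. Its replications are $N(\mu_{i,j},\sigma_{i,j}^2)$ with $\sigma_{i,j}\le\sigma$, and all replications are independent. Only $\sigma$ is known. We write

- $\mu=(\mu_{i,j})$ for the $k\times m$ mean matrix;
- $v_i=\max_j\mu_{i,j}$ for the worst-case mean of design $i$;
- $b$ for the design that minimizes $v_i$;
- $v_{(1)}\le\dots\le v_{(k)}$ for the ordered worst-case means;
- $c,C$ for positive absolute constants that may change from line to line.

A *witness* against design $i$ is a scenario $j$ with $\mu_{i,j}>v_b$. Worst-case scenarios need not be unique.

A *procedure with budget $n$* takes at most $n$ replications, choosing pairs adaptively and possibly at random, and then selects a design. Its probability of correct selection (PCS) is the probability that it selects $b$.

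We use the following consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose two adaptive experiments differ only in the means of certain pairs, by at most $\varepsilon$, and these pairs have variance $\sigma^2$. If in one experiment they receive at most $t$ replications in total on average, then the total variation distance between the laws of the histories satisfies

$$\mathrm{TV}\le \varepsilon\sqrt t/(2\sigma).\tag{1}$$

### 2.2 Problem Formulation

Fix an integer $r\ge2$ and gap bounds $0<\Delta_2\le\dots\le\Delta_k\le\sigma$. For $\rho\ge0$, let $\mathcal M_\rho$ be the class of problems such that

- $v_{(i)}-v_{(1)}\ge\Delta_i$ for $i=2,\dots,k$;
- some matrix of rank at most $r$ differs from $\mu$ by at most $\rho$ in every entry.

Every problem with a unique best design lies in $\mathcal M_0$ for suitable parameters. The first three test problems of Gao et al. (2017) have $\mu_{i,j}=i+j-1$, which has rank two. If the scenarios discretize $p$ input parameters and each design's response is within $\rho$ of a polynomial of degree $D$, one can take $r=\binom{D+p}{p}$.

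We seek the smallest budget with which some procedure has PCS at least $0.9$ throughout $\mathcal M_0$. Define

$$\Psi(a)=\min\big\{am,\ r(a+m)+r^{3/2}\sqrt{am}\big\},\qquad H=\max_{2\le i\le k}\frac{\sigma^2\,\Psi(i)}{\Delta_i^2}.\tag{2}$$

Theorems 5 and 7 show that this budget lies between $cH/\ln(km)$ and $CH\ln^7(km)$.

## 3 Selection Procedure

The procedure predicts the mean matrix from a few rows and columns. It uses the predictions only to look for witnesses, and it confirms each witness by direct simulation. For a target error $\delta\in(0,1)$, set

$$T=\lceil4\ln m\rceil,\quad \gamma=\frac1{2048\,T},\quad K=\lceil\log_2k\rceil,\quad g=\lceil\log_2(2km)\rceil,$$
$$M=\lceil8\ln(4kK/\delta)\rceil,\qquad R=\lceil2\ln(4kmKg^2/\delta)\rceil .$$

The subroutines have two positive integer parameters, $u$ and $N$, and work at accuracy $\lambda=\sigma/\sqrt u$. For a problem in $\mathcal M_\rho$, call $(u,N)$ *adequate* if

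$$N\ge r/\gamma\quad\text{and}\quad\rho^2\le\gamma\lambda^2/N.\tag{3}$$

### 3.1 Prediction from Anchor Pairs

For a matrix $B$ with singular values $s_t$, let $D(B)=\sum_t s_t^2/(1+s_t^2)$. Each term is at most $\min\{1,s_t^2\}$. Hence, by the Eckart–Young theorem, every matrix $L$ of the same size satisfies

$$D(B)\le\operatorname{rank}L+\|B-L\|_F^2.\tag{4}$$

**Lemma 1** *Let $B=\begin{pmatrix}B_{00}&x^\top\\ y&F\end{pmatrix}$ be a random $(N+1)\times(N+1)$ matrix whose law is unchanged when the same permutation is applied to its rows and columns. Put*

$$U=(I+FF^\top)^{-1},\quad W=(I+F^\top F)^{-1},\quad G=F^\top U,$$
$$\alpha=x^\top Wx,\quad\beta=y^\top Uy,\quad e=B_{00}-x^\top Gy,\quad z=\alpha+\beta+\alpha\beta+e^2 .$$

*Then $E\min\{1,z\}\le4\,E[D(B)]/(N+1)$.*

**Proof.** Let $\Omega(B)=\begin{pmatrix}I&B\\-B^\top&I\end{pmatrix}$. Direct multiplication gives

$$\Omega(F)^{-1}=\begin{pmatrix}U&-G^\top\\ G&W\end{pmatrix}.$$

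The same formula applied to $B$ gives $\operatorname{tr}\Omega(B)^{-1}=2(N+1)-2D(B)$.

For $t=0,\dots,N$, let $\omega_t$ be the trace of the $2\times2$ principal block of $\Omega(B)^{-1}$ whose indices correspond to row $t$ and column $t$ of $B$. The $\omega_t$ are identically distributed, so $E[2-\omega_0]=2E[D(B)]/(N+1)$.

The block for $t=0$ is the inverse of the Schur complement

$$\begin{pmatrix}1&B_{00}\\-B_{00}&1\end{pmatrix}-\begin{pmatrix}0&x^\top\\-y^\top&0\end{pmatrix}\Omega(F)^{-1}\begin{pmatrix}0&y\\-x&0\end{pmatrix}=\begin{pmatrix}1+\alpha&e\\-e&1+\beta\end{pmatrix},$$

whose determinant is $1+z$. Therefore

$$2-\omega_0=\frac{2z-\alpha-\beta}{1+z}\ge\frac z{1+z}\ge\frac12\min\{1,z\}.\qquad\square$$

Let $A$ be a set of $a$ designs and $\nu$ a distribution on $A\times\{1,\dots,m\}$. Put $p=\min\{N,\lceil\sqrt{Nm/a}\,\rceil\}$ and $q=\lceil N/p\rceil$. A *prediction step* runs as follows, with fresh replications for every sample mean.

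1. Draw anchors $(I_1,J_1),\dots,(I_N,J_N)$ independently from $\nu$.
2. For $s,t\le N$, let $F_{s,t}$ be the mean of $uN/\gamma$ replications of $(I_s,J_t)$.
3. For $i\in A$ and $t\le N$, let $\hat x_i(t)$ be the mean of $up$ replications of $(i,J_t)$.
4. For $j\le m$ and $s\le N$, let $\hat y_j(s)$ be the mean of $uq$ replications of $(I_s,j)$.
5. Set $\hat\mu_{i,j}=\hat x_i^\top F^\top(FF^\top+\lambda^2I)^{-1}\hat y_j$.

We have $p,q\le N\le pq$, together with $ap\le a+\sqrt{Nam}$ and $mq\le m+\sqrt{Nam}$. The number of replications in steps 2–4 is therefore at most

$$u\big[N(a+m)+2N^{3/2}\sqrt{am}+N^3/\gamma\big].\tag{5}$$

Call $(i,j)$ *mispredicted* if $|\hat\mu_{i,j}-\mu_{i,j}|>5\lambda$.

**Lemma 2** *If $(u,N)$ is adequate, then for every $\nu$ the expected $\nu$-measure of the mispredicted pairs is at most $64\gamma$.*

**Proof.** Rescale so that $\lambda=1$. Draw an independent pair $(I_0,J_0)$ from $\nu$. We bound the probability that it is mispredicted.

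For the analysis only, extend $F$ to a matrix $B$ in which every entry $B_{s,t}$, $0\le s,t\le N$, is the mean of $uN/\gamma$ replications of $(I_s,J_t)$. Do so by adding independent replications to those behind $\hat x_{I_0}$ and $\hat y_{J_0}$, and by drawing $B_{00}$ afresh. Lemma 1 applies to $B$.

Given the pairs, each entry of $B$ has variance at most $\gamma/N$. By (3) and (4),

$$E[D(F)]\le r+N^2\cdot\frac{2\gamma}N\le3\gamma N,\qquad E[D(B)]\le r+(N+1)^2\cdot\frac{2\gamma}N\le5\gamma(N+1).$$

Hence $E\min\{1,z\}\le20\gamma$.

Write $\hat x_{I_0}=x+\xi$ and $\hat y_{J_0}=y+\zeta$. Given the pairs, $F$, $(x,\xi)$ and $(y,\zeta)$ are independent. The coordinates of $\xi$ are independent and centered with variance at most $1/p$. The same holds for $\zeta$ with $1/q$. The prediction error is

$$(B_{00}-\mu_{I_0,J_0})-e+\xi^\top Gy+x^\top G\zeta+\xi^\top G\zeta.\tag{6}$$

We bound the probability that each term exceeds $1$ in absolute value.

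- For the first term, Chebyshev's inequality gives $\gamma$.
- For the second, $e^2\le z$ gives $20\gamma$.
- For the third, $\|Gy\|^2\le\beta\le z$. Chebyshev's inequality given the pairs, $F$ and $y$ yields $E\min\{1,z\}\le20\gamma$.
- For the fourth, $\|G^\top x\|^2\le\alpha\le z$ gives $20\gamma$ in the same way.
- The fifth has second moment at most $E\|G\|_F^2/(pq)\le E[D(F)]/N\le3\gamma$.

These bounds sum to $64\gamma$. $\square$

The last term of (6) is a product of row noise and column noise. Controlling it requires $pq\ge N$, and minimizing $N(ap+mq)$ under this constraint produces the exponent $3/2$. Section 4 shows that no procedure avoids this cost.

### 3.2 Finding Witnesses

Lemma 2 controls typical pairs, whereas a witness may be a single exceptional entry of its row. We therefore put half of $\nu$ on worst-case scenarios and half on the scenarios that could still be confused with them.

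A *table* $Y$ assigns to each pair the mean $Y_{i,j}$ of $uR$ further replications. An entry is simulated only when it is first looked up, but in the analysis the whole table is drawn in advance. The table is *accurate* if $|Y_{i,j}-\mu_{i,j}|\le\lambda$ for all pairs. This fails with probability at most

$$2km\,e^{-R/2}\le\delta/(2Kg^2).\tag{7}$$

Let $V_i=\max_jY_{i,j}$, and let $w_i$ be the first scenario attaining it.

A *search* on a nonempty set $A$ with threshold $\theta$ starts with candidate lists $L_i=\{1,\dots,m\}$ for $i\in A$. It repeats the following round $T$ times.

1. For each $i\in A$ with $L_i\ne\emptyset$, look up $Y_{i,j}$ for a uniformly random $j\in L_i$. *Mark* $i$ if $Y_{i,j}\ge\theta-12\lambda$.
2. Perform a prediction step. To draw from $\nu$, choose $i$ uniformly from $A$ and toss a fair coin. If it shows heads or $L_i=\emptyset$, look up all of row $i$ and return $(i,w_i)$. Otherwise return $(i,j)$ with $j$ uniform on $L_i$.
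3. Delete from each $L_i$ all $j$ with $\hat\mu_{i,j}<\theta-6\lambda$.

Marked designs stay in $A$ until the search ends.

**Lemma 3** *Fix an accurate table and an adequate $(u,N)$. If a fraction $\phi$ of the designs in $A$ have $V_i\ge\theta$, then the expected fraction marked is at least $(\phi-1/4)/2$.*

**Proof.** Call a round *faulty* for $i$ if $(i,w_i)$ is mispredicted, or if $(i,j)$ is mispredicted for more than a quarter of the $j\in L_i$. In either case the mispredicted pairs in row $i$ have $\nu$-measure at least $1/(8|A|)$. By Lemma 2, applied given the past, the expected fraction of designs with at least one faulty round is at most $512\gamma T=1/4$.

Take a design $i$ with $V_i\ge\theta$ and no faulty round. Since $\mu_{i,w_i}\ge\theta-\lambda$, the scenario $w_i$ is never deleted. Call $j$ *high* if $Y_{i,j}\ge\theta-12\lambda$. Any other $j$ has $\mu_{i,j}<\theta-11\lambda$, so it is deleted unless it is mispredicted.

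Thus, if fewer than half of $L_i$ is high, the round leaves fewer than $3|L_i|/4$ candidates. This cannot happen in all $T$ rounds, because $m(3/4)^T<1$ and $w_i$ survives. So some round begins with $L_i$ nonempty and at least half high.

For any design, the first round of this kind is a stopping time. Given that it occurs, step 1 marks the design with probability at least $1/2$. The expected fraction of designs for which it occurs is at least $\phi-1/4$. $\square$

A *screening* of $A$ with parameters $(u,N)$ draws a fresh table and has two parts. Repetitions on an empty set are skipped.

1. Set $A'=A$ and $\tau=\infty$. Repeat $M$ times: choose $i$ uniformly from $A'$, look up its row, and replace $\tau$ by $\min\{\tau,V_i\}$; then search $A'$ with threshold $\tau$ and remove the marked designs from $A'$.
2. Repeat $M$ times: search $A$ with threshold $\tau+15\lambda$ and discard the marked designs from $A$.

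We also allow $N=\infty$. That screening looks up all rows in $A$ and discards each $i$ with $V_i>\min_{l\in A}V_l+2\lambda$.

Let $k_\lambda$ be the number of designs, including $b$, with $v_i-v_b<29\lambda$.

**Lemma 4** *Suppose $b\in A$, and fix an accurate table. A screening finds a witness against every design that it discards, so it keeps $b$. If $N=\infty$ or $(u,N)$ is adequate, then with probability at least $1-\delta/(2K)$ fewer than $2k_\lambda$ designs remain.*

**Proof.** Every $V_l$ is at least $v_b-\lambda$. If $N=\infty$, a discarded design therefore has $\mu_{i,w_i}>v_b$, and a retained one has $v_i\le v_b+4\lambda$. Both claims follow.

Let $N$ be finite. A design marked in part 2 has an entry $Y_{i,j}\ge\tau+3\lambda\ge v_b+2\lambda$, so $j$ is a witness.

In part 1, the expected fraction of $A'$ whose $V$ is at least that of the randomly chosen design is at least $1/2$. By Lemma 3, each repetition multiplies $E|A'|$ by at most $7/8$. So $A'$ ends empty except with probability $k(7/8)^M\le\delta/(4K)$. When it ends empty, $b$ was marked at some time, and the final $\tau$ satisfies $\tau\le V_b+12\lambda$.

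Assume this inequality. A design with $V_i<\tau+15\lambda$ then has $v_i<v_b+29\lambda$. Hence in part 2, Lemma 3 applies with $\phi\ge1/2$ whenever $|A|\ge2k_\lambda$. Each repetition therefore multiplies $E[|A|\mathbf 1\{|A|\ge2k_\lambda\}]$ by at most $7/8$. At the end, $|A|\ge2k_\lambda$ has probability at most $\delta/(4K)$. $\square$

### 3.3 Sequential Selection Procedure

Define $f(a,N)=N(a+m)+N^{3/2}\sqrt{am}$ and $f(a,\infty)=am$.

Suppose $|A|\le a$, $N$ is finite and $f(a,N)\le am$. Then $N^{3/2}\le\sqrt{am}$, so $N^3\le f(a,N)$. A round makes at most $a+Nm$ look-ups, so by (5) it costs at most $(R+2+1/\gamma)\,uf(a,N)$. A screening has at most $2MT$ rounds and looks up at most $M$ further rows. Its cost is at most

$$\Gamma\,u\,f(a,N),\qquad\text{where }\Gamma=3MT(R+2+1/\gamma).\tag{8}$$

This bound also holds for $N=\infty$.

**Anchored Screening Procedure**

1. Given $n$, $\sigma$ and $\delta$, set $A=\{1,\dots,k\}$ and $\bar n=n/(2Kg\Gamma)$.
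2. Perform the following phase $K$ times, stopping early if $|A|\le1$.
   - a. Let $a=|A|$.
   - b. List all $(u,N)$ with $u\in\{1,2,4,\dots\}$ and $N\in\{1,2,4,\dots\}\cup\{\infty\}$ such that $f(a,N)\le am$ and $\bar n/(2km)<uf(a,N)\le\bar n$.
   - c. For each listed $(u,N)$ in turn, screen the current $A$.
3. Select any design in $A$, or any design at all if $A$ is empty.

A phase lists at most $g$ values of $N$, and at most $g$ values of $u$ for each. Summing (8) over the geometric sequence of $u$ shows that a phase costs at most $2g\Gamma\bar n=n/K$. The budget is thus always respected.

**Theorem 5** *Let $\rho=\gamma\Delta_2/(60\sqrt r)$. There is an absolute constant $C$ such that the following holds for every problem in $\mathcal M_\rho$, and hence for every problem in $\mathcal M_0$. If*

$$n\ge CH\ln^7(km/\delta),$$

*then with probability at least $1-\delta$ the procedure selects $b$ and finds a witness against every other design.*

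**Proof.** At most $Kg^2$ tables are drawn, so by (7) all are accurate except with probability $\delta/2$.

Consider a phase that starts with $b\in A$ and $a\ge2$. Let $i=\max\{2,\lfloor a/4\rfloor+1\}$, so that $i\le k$ and $a\le4i$. Let $u_*$ be the least power of two with $29\sigma/\sqrt{u_*}\le\Delta_i$. Let $N_*$ be the least power of two with $N_*\ge r/\gamma$. Then $u_*<1682\sigma^2/\Delta_i^2$ and $N_*<2r/\gamma$. The choice $(u_*,N_*)$ is adequate, because

$$\frac{\gamma\sigma^2}{u_*N_*}>\frac{\gamma^2\Delta_2^2}{3364\,r}\ge\rho^2 .$$

Moreover,

$$u_*\min\{am,f(a,N_*)\}\le4(2/\gamma)^{3/2}u_*\Psi(i)\le C\gamma^{-3/2}H.$$

Each of $K,g,M,T,R,1/\gamma$ is $O(\ln(km/\delta))$. The assumption on $n$ therefore makes the left side at most $\bar n$.

If $u_*am\le\bar n$, the list contains $(u,\infty)$ for some $u\ge u_*$. Otherwise $u_*f(a,N_*)\le\bar n<u_*am$, and the list contains $(u_*,N_*)$. In both cases some listed screening satisfies the hypothesis of Lemma 4 with $29\lambda\le\Delta_i$, and so with $k_\lambda\le i-1$.

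Except with probability $\delta/(2K)$, that screening leaves fewer than $2(i-1)\le\max\{2,a/2\}$ designs, hence at most $a/2$. No screening with an accurate table discards $b$. A union bound over the $K$ phases shows that, with probability at least $1-\delta$, all tables are accurate and the procedure ends with $A=\{b\}$. Lemma 4 supplies the witnesses. $\square$

**Remark 1** The procedure does not estimate the whole matrix accurately. Each search may fail on a constant fraction of the designs. Those designs remain active and supply the anchors of later searches. This is why no incoherence assumption is needed.

## 4 Lower Bounds and Comparisons

Throughout this section all variances equal $\sigma^2$.

### 4.1 A Lower Bound for All Procedures

We use random problems built from independent labels $J_1,\dots,J_q$, uniform on $\{1,\dots,p\}$, where $q\le k-1$ and $p\le m$. Let $Q,P_1,\dots,P_q$ be joint laws of the labels and $\mu$. Let $\mathcal C$ be a class of problems, and assume the following.

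- Under $Q$, with probability at least $0.95$, the problem is in $\mathcal C$ and design $k$ is best.
- Under $P_i$, with probability at least $0.95$, the problem is in $\mathcal C$ and design $i$ is best.
- Under $P_i$, the label $J_i$ is independent of $(\mu,(J_l)_{l\ne i})$.

For $i\le q$, let $\mathcal E_i$ be the set of pairs $(l,j)$ with $l\le q$ and $l\ne i$ for which $j=J_i$ or $J_l=J_i$. Impose three limits on the numbers of replications:

$$n_1=\frac{20n}q\text{ on design }i,\qquad n_2=\frac{40n}p\text{ on }\mathcal E_i,\qquad n_3=\frac{400n}{qp}\text{ on }(i,J_i).$$

The *$i$-record* consists of the labels and the history of the procedure, halted at the first request that would exceed a limit. That request is recorded but not answered. If there is no such request, the record includes the final selection.

**Lemma 6** *If a procedure with budget $n$ has PCS at least $0.9$ on $\mathcal C$, then for some $i$ the laws of the $i$-record under $Q$ and $P_i$ are at total variation distance at least $1/2$.*

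**Proof.** Choose $i\le q$ whose expected number of replications under $Q$ is at most $n/q$. Let $\mathcal F$ be the event that the run is halted by the first limit, or is never halted and selects $i$. By Markov's inequality, $Q(\mathcal F)\le0.05+0.15$.

Under $P_i$, the unhalted run and the other labels are independent of $J_i$. Given them, any fixed pair lies in $\mathcal E_i$ with probability at most $2/p$. So the second limit is exceeded with probability at most $2n/(pn_2)=0.05$.

Among the first $\lfloor n_1\rfloor$ requests for design $i$, the expected number for scenario $J_i$ is at most $n_1/p$. So the run is halted by the third limit and not by the first with probability at most $n_1/(pn_3)=0.05$. Hence $P_i(\mathcal F)\ge0.85-0.1$. $\square$

**Theorem 7** *Every procedure with PCS at least $0.9$ on $\mathcal M_0$ has budget $n\ge cH/\ln(km)$, even if it knows $r$ and $\Delta_2,\dots,\Delta_k$.*

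**Proof.** Let $\mathcal C$ consist of the problems with rank at most $r$ and all gaps at least $\Delta$ whose last row is constant and equal to $\Delta$ or $2\Delta$. Put $\ell=\ln(km)$. We show that PCS at least $0.9$ on $\mathcal C$ requires

$$\frac{n\Delta^2}{\sigma^2}\ge c\min\Big\{km,\ r(k+m)+\frac{r^{3/2}\sqrt{km}}\ell\Big\}.\tag{9}$$

This suffices. Let $i$ attain the maximum in (2), and take the class $\mathcal C$ with $i$ designs and $\Delta=\Delta_i$. Appending $k-i$ constant rows equal to $2\Delta_i+\Delta_k$ preserves the rank and gives problems in $\mathcal M_0$. Then (9), with $i$ in place of $k$, proves the theorem.

Rescale so that $\Delta=1$, and write $\tilde n=n/\sigma^2$.

*Step 1: the term $r(k+m)$.* Under $Q$, let $\mu_{l,j}=2\cdot\mathbf 1\{j=J_l\}$ for $l\le q$. Let row $k$ equal $1$ and any remaining rows equal $2$. Under $P_i$, replace row $i$ by zero. The rank is at most $\min\{q,p\}+1$.

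Given the labels, the two problems differ only at $(i,J_i)$. If $\min\{q,p\}<r$, Lemma 6 and (1) give $\sqrt{n_3}/\sigma\ge1/2$, that is, $\tilde n\ge qp/1600$. Taking $(q,p)=(\min\{k,r\}-1,\,m)$ and $(q,p)=(k-1,\,\min\{m,r-1\})$ yields

$$\tilde n\ge c\min\{km,\ r(k+m)\}.\tag{10}$$

Let $d=\lfloor(r-1)/2\rfloor$, and let $C_0$ be a large absolute constant. If $d<C_0\ell$, then $r^{3/2}\sqrt{km}/\ell\le Cr(k+m)$, and (9) follows from (10). Assume from now on that $d\ge C_0\ell$.

*Step 2: the hard problems.* Take $q=k-1$, $p=m$ and $\eta=1/(8\sqrt\ell)$. Independently of the labels and of each other, draw vectors in $\mathbb R^d$:

$$z_0,\dots,z_m,\ \psi_1,\dots,\psi_m\sim N(0,I/d),\qquad a_1,\dots,a_{k-1}\sim N(0,I).$$

Under $Q$, let row $k$ equal $2$, and let

$$\mu_{l,j}=4\langle z_{J_l},z_j\rangle+\eta\langle a_l,\psi_j\rangle,\qquad l<k.\tag{11}$$

Under $P_i$, use $z_0$ in place of $z_{J_i}$ as the first vector in row $i$. The rank is at most $2d+1\le r$. The first term of (11) plants a witness at $J_l$. The second is a mask that prevents a procedure from cheaply measuring any one projection of $z_{J_l}$.

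Let $s=\lfloor2\cdot10^{-4}d/\ell\rfloor$, which is at least $2$ for large $C_0$. Call a family of vectors *regular* if every subfamily of at most $s$ vectors has a Gram matrix with eigenvalues in $[7/8,9/8]$.

The singular values of a $d\times s$ matrix with independent $N(0,1/d)$ entries lie within $\sqrt{s/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=0.03$ and a union bound over at most $(m+1)^s\le e^{s\ell}$ subfamilies. For large $C_0$, each of the families $(z_j)$ and $(\psi_j)$ is regular with probability at least $0.99$.

Given regularity, $|\langle z_j,z_{j'}\rangle-\mathbf 1\{j=j'\}|\le1/8$. Also, all mask terms are at most $1/2$ in absolute value, except with probability $2km\,e^{-64\ell/9}<0.01$. On these events a planted row has maximum at least $3$, and a row built from $z_0$ has maximum at most $1$. So Lemma 6 applies. Fix the index $i$ that it provides.

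Condition on the labels, all $\psi_j$, all $a_l$ with $l\ne i$, and all $z_j$ with $j\notin\{0,J_i\}$. These have the same law under $Q$ and $P_i$. At a cost of $0.02$ in total variation, we may assume that the conditioned families $(z_j)$ and $(\psi_j)$ are regular.

Write $y=z_{J_i}$, and let $x$ be the first vector used in row $i$. Under $Q$ we have $x=y$. Under $P_i$, the vectors $x$ and $y$ are independent.

*Step 3: removing the witness entry.* Under both laws, delete the term $4\langle x,y\rangle$ from $\mu_{i,J_i}$. Since $E|\langle x,y\rangle|\le1$, (1) shows that each law of the record moves by at most $2\sqrt{n_3}/\sigma$.

Row $i$ now has means $4\langle x,z'_j\rangle+\eta\langle a_i,\psi_j\rangle$, where $z'_{J_i}=0$ and $z'_j=z_j$ otherwise. The vectors $z'_j$ are fixed by the conditioning.

*Step 4: design $i$ reveals little about any direction of $x$.* Fix a sequence of at most $n_1$ scenarios. Let $Z$ and $B$ be the matrices with rows $z_j'^\top$ and $\psi_j^\top$ along this sequence. After integrating out $a_i$, the corresponding outputs of design $i$ are $N(4Zx,\Sigma)$, where $\Sigma=\sigma^2I+\eta^2BB^\top$. For a unit vector $e$, the ridge regression identity gives

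$$e^\top Z^\top\Sigma^{-1}Ze=\min_{\omega\in\mathbb R^d}\Big\{\frac{\|Ze-B\omega\|^2}{\sigma^2}+\frac{\|\omega\|^2}{\eta^2}\Big\}.$$

Sort the scenarios by decreasing multiplicity in the sequence. Split them into blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. By regularity there is $\omega$ with $\|\omega\|^2\le9/7<2$ and $\langle\psi_j,\omega\rangle=\langle z'_j,e\rangle$ for all $j\in S_0$. On every other block,

$$\sum_{j\in S_t}\big(\langle z'_j,e\rangle-\langle\psi_j,\omega\rangle\big)^2\le2\cdot\tfrac98\,(1+2)<7.$$

The largest multiplicity in $S_t$ is at most the average multiplicity in $S_{t-1}$. Hence $\|Ze-B\omega\|^2\le7n_1/s$. For every such sequence, therefore,

$$16Z^\top\Sigma^{-1}Z\preceq\frac\Lambda2I,\qquad\Lambda:=32\Big(\frac{7n_1}{s\sigma^2}+\frac2{\eta^2}\Big)\le C\ell\Big(1+\frac{n_1}{d\sigma^2}\Big).\tag{12}$$

*Step 5: replacing adaptive sampling by one observation.* Let $\tilde x=x+\Lambda^{-1/2}\chi$, with $\chi\sim N(0,I)$ independent. For each sequence in Step 4, consider the law

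$$N\big(4Z\tilde x,\ \Sigma-16ZZ^\top/\Lambda\big).\tag{13}$$

Its covariance is positive definite by (12), and its average over $\chi$ is $N(4Zx,\Sigma)$. Appending a scenario to the sequence does not change the law of the earlier coordinates. So the laws (13) define a sequential mechanism that answers requests for design $i$ using only $\tilde x$ and its own previous answers.

Given $(x,y)$, the likelihood of a record is a product of three factors. One comes from the choices of the procedure and one from the other designs. The third is the $N(4Zx,\Sigma)$ density for the realized sequence. Writing this density as the average of the densities (13) shows that the record has the same law if $\tilde x$ is drawn first and design $i$ is answered by the mechanism.

*Step 6: coupling the two laws.* The experiment now depends only on $(\tilde x,y)$. Put $\kappa=\Lambda/(\Lambda+d)$. Under $Q$, normal regression gives $y=\kappa\tilde x+\zeta$ with $\zeta$ independent of $\tilde x$. Let $y'=\kappa\tilde x'+\zeta$, where $\tilde x'$ is a copy of $\tilde x$ independent of both. Then $(\tilde x,y')$ has the law that $(\tilde x,y)$ has under $P_i$.

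The vector $y-y'$ is centered normal with covariance $(2\kappa/d)I\preceq(2\Lambda/d^2)I$. It is independent of $y+y'$, and $E\|y+y'\|^2\le4$.

Given $(\tilde x,y,y')$, the two experiments answer design $i$ by the same mechanism. They differ only in the means on $\mathcal E_i$. Each difference is either $4\langle y-y',z_j\rangle$ for a conditioned vector $z_j$, or $4\langle y-y',y+y'\rangle$. By the normal maximal inequality, the largest absolute difference has expectation at most $C\sqrt{\ell\Lambda}/d$. By (1), the two laws of the record are within $C\sqrt{\ell\Lambda n_2}/(d\sigma)$.

Adding the errors from Steps 2, 3 and 6, and substituting (12) and the values of $n_1,n_2,n_3$, gives

$$\frac12\le0.02+C\sqrt{\frac{\tilde n}{km}}+C\sqrt{\frac{\ell^2\tilde n}{md^2}+\frac{\ell^2\tilde n^2}{kmd^3}} .$$

Thus $\tilde n\ge c\min\{km,\ md^2/\ell^2,\ d^{3/2}\sqrt{km}/\ell\}$. By (10), also $\tilde n\ge c\min\{km,kd\}$. The geometric mean of $md^2/\ell^2$ and $kd$ is $d^{3/2}\sqrt{km}/\ell$, so

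$$\tilde n\ge c\min\{km,\ d^{3/2}\sqrt{km}/\ell\}.$$

Together with (10), this proves (9). $\square$

### 4.2 Comparison with Existing Approaches

Let all $\Delta_i$ equal $\Delta$. Equal allocation fixes its sample sizes in advance, and two-layer procedures first identify the worst-case scenario of each design. Neither can be additive, even at rank two. The next result shows this, and also that the tolerance $\rho$ in Theorem 5 is optimal up to logarithms.

**Proposition 8** *Each of the following requires $n\ge c\,km\,\sigma^2/\Delta^2$:*

*(a) PCS at least $0.9$ on $\mathcal M_0$ with sample sizes fixed in advance;*

*(b) identifying, with probability $0.9$, the worst-case scenarios of all non-best designs, on those problems in $\mathcal M_0$ where each of them leads the other scenarios of its design by at least $\Delta$;*

*(c) PCS at least $0.9$ on $\mathcal M_\rho$ with $\rho=4\Delta\sqrt{\ln m/(r-1)}$.*

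**Proof.** (a) Some pair $(i,j)$ receives at most $n/(km)$ replications. Let row $i$ equal $0$, one other row equal $\Delta$, and the rest equal $2\Delta$. Raising $\mu_{i,j}$ to $2\Delta$ changes the best design. Both matrices have rank at most two, so the histories must be at distance at least $0.8$. Now apply (1).

(b) Let one row be zero and the others be $(3\Delta,2\Delta,\dots,2\Delta)$. Some entry equal to $2\Delta$ receives at most $n/((k-1)(m-1))$ replications on average. Raising it to $4\Delta$ changes the answer and leaves the rank at most two. Apply (1) again.

(c) By Hoeffding's inequality for random signs, there are unit vectors $z_1,\dots,z_m\in\mathbb R^{r-1}$ with $|\langle z_j,z_{j'}\rangle|\le2\sqrt{\ln m/(r-1)}$ for $j\ne j'$. Take the problems of Step 1 with $q=k-1$ and $p=m$. Replacing $\mathbf 1\{j=J_l\}$ by $\langle z_{J_l},z_j\rangle$ shows that they lie in $\mathcal M_\rho$. The argument of Step 1 then gives the bound. $\square$

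The $k+m-1$ pairs of Gao et al. (2017) do have a precise role. When the number of replications may be random, they determine the cost of further confidence once the search has been paid for.

**Corollary 9** *Let $\delta\le0.05$, and let $r$ and $\Delta$ be known. Among procedures with random stopping and PCS at least $1-\delta$ on $\mathcal M_0$, the least worst-case expected number of replications lies between*

$$\frac{c\sigma^2}{\Delta^2}\Big[\frac{\Psi(k)}{\ln(km)}+(k+m)\ln\frac1\delta\Big]\quad\text{and}\quad\frac{C\sigma^2}{\Delta^2}\Big[\Psi(k)\ln^7(km)+(k+m)\ln\frac1\delta\Big].$$

**Proof.** For the upper bound, perform independent trials $t=1,2,\dots$. In each, run Anchored Screening with error $0.1$ and the budget of Theorem 5. It returns a design $\hat b$ and a claimed witness against each other design; fill in any missing witness arbitrarily.

Simulate these $k-1$ pairs and the $m$ pairs of $\hat b$ afresh, $\lceil32\sigma^2\Delta^{-2}\ln(2^{t+1}(k+m)/\delta)\rceil$ times each. Stop and select $\hat b$ if every witness sample mean exceeds the largest sample mean of $\hat b$ minus $\Delta/2$.

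Except with probability $2^{-t}\delta$, all these sample means err by less than $\Delta/4$. Stopping then implies $v_i>v_{\hat b}-\Delta$ for all $i$, so $\hat b=b$. Each trial stops with probability at least $0.8$, and summing a geometric series bounds the expected cost.

For the lower bound, truncating a procedure at twenty times its worst-case expected cost leaves PCS at least $0.9$. Theorem 7 then gives the first term.

For the second term, let rows $1$ and $2$ equal $\Delta$ and $2\Delta$, and let the rest equal $3\Delta$. The best design changes if one entry of row $1$ is raised to $3\Delta$, or if one other row is lowered to $0$. These $k+m-1$ alternatives lie in $\mathcal M_0$ and alter disjoint sets of pairs by at most $3\Delta$. The relative entropy from the original history to each alternative history must be at least $\ln(1/(2.4\delta))$ (Kaufmann et al., 2016). So each of these sets receives at least $c\sigma^2\Delta^{-2}\ln(1/\delta)$ replications on average. $\square$

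## 5 Conclusions

For independent normal outputs with a known variance bound, we determined the minimax total budget of robust R&S up to logarithmic factors, given a rank bound $r\ge2$ and gap bounds not exceeding $\sigma$. For bounded rank, the reduction from $km$ to nearly $k+m$ holds for the entire selection, although the worst-case scenarios themselves cannot all be identified at that cost. As the rank grows, locating witnesses adds an unavoidable term $r^{3/2}\sqrt{km}$, which makes the problem multiplicative at $r=(km)^{1/3}$.

The constants and logarithmic factors in Anchored Screening are large, and we make no claim about its performance on small problems. The exact logarithmic factors remain open, as does the optimal dependence on $\delta$ under a fixed rather than an expected budget.
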